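# A Short Proof That a Newton-type Polyhedral Active Set Method Ends in Its Newton Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Tarzanagh showed that their active set algorithm NPASA eventually executes only its second-order phase, provided that the limit has linearly independent active constraints and satisfies the strong second-order sufficient condition. We derive this theorem from one elementary dichotomy, valid at every feasible point near the limit. The proof needs neither constraint identification nor global convergence theory, and linear independence turns out to be unnecessary. The same dichotomy reduces the convergence rates of NPASA and of its inexact variant to the usual estimates for Newton's method.

## 1. Introduction

This paper concerns the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: Ax\le b\},\tag{1.1}$$

with $f$ twice continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

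The algorithm NPASA of Hager and Tarzanagh [7] alternates between gradient projection and Newton-type steps on a face of $\Omega$. It chooses between them by comparing the norm $e(x)$ of the reduced gradient with the norm $E(x)$ of the projected gradient. Suppose the iterates converge to a stationary point $x^*$ with linearly independent active constraints at which the strong second-order sufficient condition holds. The main theorem [7, Theorem 4.1 and Corollary 4.1] states that, for some $\theta^*>0$,

$$e(x_k)\ge\theta^*E(x_k)\quad\text{for all large }k,\tag{1.2}$$

and hence that only finitely many gradient projection steps occur.

The proof in [7] first shows that every constraint with a positive multiplier eventually becomes active. This step uses the global convergence analysis, the Lipschitz stability of the multipliers of a projection, and a separate argument for each phase. A theorem of Burke and Moré [1] then leads to the required bound on $E(x_k)$.

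We remove all of these steps by showing that (1.2) holds at *every* feasible $x$ near $x^*$. Project the fixed vector $\nabla f(x^*)$ onto the subspace parallel to the face of $x$. Only finitely many vectors can result. If the result is nonzero, then $e(x)$ is bounded away from zero and (1.2) is immediate. If it is zero, complementary slackness shows that the constraints with positive multipliers are already active, and both $e(x)$ and $E(x)$ are comparable to $\|x-x^*\|$.

This proves the main theorem for all parameter values and without linear independence. We also recover the convergence rates in [7, Theorems 4.2 and 4.3]. The quadratic rate depends on conventions for the parameters and the linesearch that are implicit in [7]. We state them as Assumption A and show by examples that none can be omitted.

**Related work.** The branching rule of NPASA descends from Hager and Zhang [8, 9] and Zhang and Chen [14]. The corresponding result for degenerate problems in [9], restated in [10], also assumes linear independence. The two outer estimates in (3.3) below are obtained in [7] for the iterates after identification, and our monotonicity argument for the lower one is the same as theirs. The face on which these estimates hold is the exposed face studied in [1].

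Pointwise comparisons of stationarity measures are known for strictly convex quadratic programs. They originate with Friedlander and Martínez [6] and Dostál [5] for boxes, and were extended to more general constraints in [3, 4]. In that setting, a point whose reduced gradient is disproportionately small lies on a face that misses the solution. Theorem 3.2 is a local analogue for nonconvex $f$, whose Hessian may be indefinite on the current face. Our contribution is the case distinction in Lemma 3.1, which disposes of such faces and makes identification unnecessary.

**Outline.** Section 2 recalls the algorithm. Section 3 proves the main theorem and then derives the rates. Section 4 summarizes, and the Appendix contains the examples, on which no proof depends.

**Notations.** Norms are Euclidean, and $\mathcal B_\rho(x)$ is the ball of radius $\rho$ about $x$. We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$, $H_k=H(x_k)$, $g^*=g(x^*)$ and $H^*=H(x^*)$. The projection onto a closed convex set $C$ is $\mathcal P_C$. For an index set $\mathcal I$, the matrix $A_{\mathcal I}$ consists of the corresponding rows of $A$, and $P_{\mathcal I}$ is the orthogonal projector onto its null space $\mathcal N(A_{\mathcal I})$. The active set and the tangent cone at $x\in\Omega$ are

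$$\mathcal A(x)=\{i:(Ax-b)_i=0\},\qquad \mathcal T(x)=\{d:A_{\mathcal A(x)}d\le0\}.$$

## 2. Algorithm structure

The two stationarity measures are

$$e(x)=\|P_{\mathcal A(x)}\,g(x)\|,\qquad E(x)=\|\mathcal P_{\mathcal T(x)}(-g(x))\|.$$

The projection $p$ of a vector $v$ onto a closed convex cone satisfies $v^\top d\le p^\top d$ for all $d$ in the cone, with equality at $d=p$. Hence

$$E(x)=\max\{-g(x)^\top d:\ d\in\mathcal T(x),\ \|d\|\le1\}.\tag{2.1}$$

Since $\mathcal N(A_{\mathcal A(x)})\subseteq\mathcal T(x)$, it follows that $e(x)\le E(x)\le\|g(x)\|$.

> **NPASA** (with stopping tolerance zero). Choose $\theta,\mu\in(0,1)$ and $x_1\in\Omega$. Begin in phase one, and stop if $E(x_k)=0$.
>
> *Phase one.* Take a GP step and increment $k$. If $e(x_k)\le\theta E(x_k)$, replace $\theta$ by $\mu\theta$. If now $e(x_k)>\theta E(x_k)$, go to phase two. Otherwise repeat.
>
> *Phase two.* Take an NLCO step and increment $k$. If $e(x_k)\le\theta E(x_k)$, replace $\theta$ by $\mu\theta$ and go to phase one. Otherwise repeat.

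The main theorem uses only the fact that both kinds of step preserve feasibility. The following details are needed for the rates. The parameters are $\eta\in(0,1)$, $0<\delta_1\le\delta_2<1$, $\epsilon_H\ge0$ and $\epsilon_R,\alpha>0$.

A gradient projection (GP) step is $x_{k+1}=\mathcal P_\Omega(x_k-s_kg_k)$, where $s_k$ is the first of $1,\eta,\eta^2,\dots$ for which $f(x_{k+1})\le f(x_k)+\delta_1g_k^\top(x_{k+1}-x_k)$.

A step of the Newton-type linearly constrained optimizer (NLCO) is $x_{k+1}=x_k+s_kd_k\in\Omega$ with $d_k=Zp_k$. Here the columns of $Z$ are an orthonormal basis of $\mathcal N(A_{\mathcal A(x_k)})$, so that $\mathcal A(x_k)\subseteq\mathcal A(x_{k+1})$. With $\sigma_k$ the least eigenvalue of $Z^\top H_kZ$,

$$p_k=\begin{cases}u_k-\alpha Z^\top g_k,&\sigma_k<-\epsilon_H,\\ -\big(Z^\top H_kZ+(|\sigma_k|+\epsilon_R)I\big)^{-1}Z^\top g_k,&|\sigma_k|\le\epsilon_H,\\ -(Z^\top H_kZ)^{-1}Z^\top g_k,&\sigma_k>\epsilon_H,\end{cases}\tag{2.2}$$

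where $u_k$ is a direction of negative curvature with $\|u_k\|=|\sigma_k|$ and $u_k^\top Z^\top g_k\le0$. Put

$$\phi_k(s)=f(x_k+sd_k),\qquad \psi_k(s)=\phi_k'(0)+\tfrac s2\min\{\phi_k''(0),0\}.$$

Unless the step ends at a newly active constraint, the stepsize $s=s_k>0$ satisfies

$$\phi_k(s)\le\phi_k(0)+\delta_1s\,\psi_k(s),\tag{2.3}$$

$$|\phi_k'(s)|\le\delta_2|\psi_k(s)|.\tag{2.4}$$

## 3. Local convergence analysis

Throughout this section, $x^*\in\Omega$ is a stationary point with a multiplier $\lambda$:

$$g^*+A^\top\lambda=0,\qquad\lambda\ge0,\qquad\lambda^\top(b-Ax^*)=0.\tag{3.1}$$

We set $\mathcal A_+=\{i:\lambda_i>0\}$ and assume the strong second-order sufficient condition: for some $\sigma_H>0$,

$$d^\top H^*d\ge\sigma_H\|d\|^2\quad\text{whenever }A_{\mathcal A_+}d=0.\tag{3.2}$$

The multiplier need not be unique, and any one satisfying (3.2) will do. Let $L=\|H^*\|+\sigma_H/2$.

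**Lemma 3.1.** *There are $\gamma,\rho>0$ such that every $x\in\Omega\cap\mathcal B_\rho(x^*)$ satisfies either $e(x)\ge\gamma$, or*

$$\mathcal A_+\subseteq\mathcal A(x)\quad\text{and}\quad\frac{\sigma_H}{2}\|x-x^*\|\le e(x)\le E(x)\le L\|x-x^*\|.\tag{3.3}$$

*Proof.* There are finitely many index sets $\mathcal I$, so we can choose $\gamma>0$ such that each vector $P_{\mathcal I}g^*$ is zero or has norm at least $2\gamma$. By continuity, choose $\rho$ such that all $x\in\Omega\cap\mathcal B_\rho(x^*)$ satisfy

$$\mathcal A(x)\subseteq\mathcal A(x^*),\qquad\|g(x)-g^*\|\le\gamma,\qquad\|H(x)-H^*\|\le\sigma_H/2.\tag{3.4}$$

Fix such an $x$, and let $\mathcal I=\mathcal A(x)$ and $z=x-x^*$. The inclusion in (3.4) gives $A_{\mathcal I}z=0$.

**Case 1:** $P_{\mathcal I}g^*\ne0$. Then $e(x)\ge\|P_{\mathcal I}g^*\|-\|g(x)-g^*\|\ge\gamma$.

**Case 2:** $P_{\mathcal I}g^*=0$. Then $g^*$ is orthogonal to $z$, so (3.1) gives

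$$0=z^\top g^*=\lambda^\top(b-Ax).$$

Every term of the last inner product is nonnegative, and therefore $\mathcal A_+\subseteq\mathcal I$. In particular, (3.2) applies to $z$.

Write $g(x)=g^*+\bar Hz$ with $\bar H=\int_0^1H(x^*+tz)\,dt$. By (3.4), $\|\bar H-H^*\|\le\sigma_H/2$. Since $z=P_{\mathcal I}z$,

$$\frac{\sigma_H}{2}\|z\|^2\le z^\top\bar Hz=z^\top g(x)\le\|z\|\,e(x).$$

Finally, let $d\in\mathcal T(x)$ with $\|d\|\le1$. Because $\mathcal A_+\subseteq\mathcal I$, we have $\lambda^\top Ad\le0$, and so

$$-g(x)^\top d=\lambda^\top Ad-d^\top\bar Hz\le L\|z\|.$$

By (2.1), $E(x)\le L\|z\|$. ∎

The main theorem of [7] is contained in the next two statements.

**Theorem 3.2.** *If (3.1) and (3.2) hold, there is $\theta^*>0$ such that $e(x)\ge\theta^*E(x)$ for all $x\in\Omega$ near $x^*$. In particular, (1.2) holds for every feasible sequence converging to $x^*$.*

*Proof.* On $\Omega\cap\mathcal B_\rho(x^*)$ we have $E(x)\le\|g(x)\|\le\|g^*\|+\gamma$. By Lemma 3.1, we may take

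$$\theta^*=\min\Big\{\frac{\gamma}{\|g^*\|+\gamma},\ \frac{\sigma_H}{2L}\Big\}.\qquad∎$$

**Corollary 3.3.** *If NPASA generates an infinite sequence converging to a point $x^*$ that satisfies (3.1) and (3.2), then all but finitely many of its steps are NLCO steps.*

*Proof.* Every GP step except the first is immediately preceded by a reduction of $\theta$. For large $k$, a reduction at $x_k$ requires $\theta^*E(x_k)\le e(x_k)\le\theta E(x_k)$. Since $E(x_k)>0$, this forces $\theta\ge\theta^*$. Each reduction multiplies $\theta$ by $\mu<1$, so there are only finitely many. ∎

**Remark 3.1.** Condition (3.2) was applied only to vectors $z\in\mathcal T(x^*)$ orthogonal to $g^*$. The three results above therefore hold under the ordinary second-order sufficient condition as well.

### 3.1. Convergence rate of NPASA

The proof of the quadratic rate in [7] uses the constant $\epsilon_H^{-1}$, and it takes the Newton direction and the unit stepsize to be selected eventually. We make the underlying conventions explicit. Let $\bar s_k$ be the largest $s\in(0,1]$ with $x_k+sd_k\in\Omega$.

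**Assumption A.**

1. $0<\epsilon_H<\sigma_H$.
2. $\delta_1<1/2$.
3. The NLCO linesearch takes $s_k=\bar s_k$ whenever this stepsize satisfies (2.3) and (2.4).

The Appendix shows that the next theorem fails if any one of these requirements is dropped, even under linear independence. Apart from Lemma 3.1 and the feasibility of the unit step, the proof is the classical one for Newton's method with a linesearch [13, Chapter 3].

**Theorem 3.4.** *In the setting of Corollary 3.3, let Assumption A hold and let $H$ be Lipschitz continuous near $x^*$. Then NPASA eventually takes full Newton steps on a fixed face, and each of $\|x_k-x^*\|$, $e(x_k)$ and $E(x_k)$ converges to zero quadratically.*

*Proof.* By Corollary 3.3, the active sets are eventually nested, so they eventually equal a fixed $\mathcal I\subseteq\mathcal A(x^*)$. From then on, (2.3) and (2.4) hold at $s_k$, and $z_k=x_k-x^*$ lies in $\mathcal N(A_{\mathcal I})$. We consider only large $k$.

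**Step 1: (3.3) holds at $x_k$.** The matrices inverted in (2.2) are bounded, and their eigenvalues are at least $\min\{\epsilon_H,\epsilon_R\}$. Together with the conditions on $u_k$, this shows that $d_k$ is bounded and that $-\phi_k'(0)\ge c\,e(x_k)^2$ for a constant $c>0$. Since $x_k$ converges, both

$$\phi_k'(s_k)-\phi_k'(0)=(g_{k+1}-g_k)^\top d_k\quad\text{and}\quad s_k\phi_k''(0)=(x_{k+1}-x_k)^\top H_kd_k$$

tend to zero. Thus (2.4) gives $(1-\delta_2)|\phi_k'(0)|\to0$, and so $e(x_k)\to0$. Hence $P_{\mathcal I}g^*=0$, and Lemma 3.1 yields (3.3).

**Step 2: the Newton estimate.** Since $\mathcal A_+\subseteq\mathcal I$, (3.2) gives $\liminf\sigma_k\ge\sigma_H>\epsilon_H$. So $d_k$ is the Newton direction, and

$$P_{\mathcal I}H_k(z_k+d_k)=P_{\mathcal I}(H_kz_k-g_k+g^*)=O(\|z_k\|^2).$$

The matrices $H_k$ are uniformly positive definite on $\mathcal N(A_{\mathcal I})$, which contains $z_k+d_k$. Therefore

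$$\|z_k+d_k\|=O(\|z_k\|^2).\tag{3.5}$$

In particular, $d_k\to0$.

**Step 3: $s_k=1$.** Let $q_k=d_k^\top H_kd_k=-\phi_k'(0)$. Then $q_k\ge\sigma_H\|d_k\|^2/2>0$, so $\psi_k\equiv-q_k$ and $\phi_k''(s)=(1+o(1))q_k$ uniformly on $[0,1]$. Integration gives, uniformly on $[0,1]$,

$$\phi_k(s)-\phi_k(0)=-sq_k\big(1-\tfrac s2+o(1)\big),\qquad\phi_k'(1)=o(q_k).$$

As $\delta_1<1/2$, condition (2.3) holds on all of $(0,1]$. Condition (2.4) holds at $s=1$.

Suppose $\bar s_k<1$. Then $s_k\le\bar s_k$ by feasibility. Condition (2.4) holds at $s_k$ and at $1$, and $\phi_k'$ is increasing between them, so it holds at $\bar s_k$. Assumption A then gives $s_k=\bar s_k$. This activates a new constraint, which is impossible since $\mathcal I$ is fixed. Hence $\bar s_k=1$, and Assumption A gives $s_k=1$.

Now (3.5) reads $\|z_{k+1}\|=O(\|z_k\|^2)$, and (3.3) transfers this rate to $e(x_k)$ and $E(x_k)$. ∎

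**Remark 3.2.** Positivity of $\epsilon_H$ served only to bound $d_k$. The theorem therefore also holds for $\epsilon_H=0$ whenever the directions are bounded.

### 3.2. Convergence rate of inexact NPASA

The variant NPASA-CG keeps the branching rule and computes $p_k$ by conjugate gradients, subject to

$$\|Z^\top(H_kd_k+g_k)\|\le\xi_k\,e(x_k).\tag{3.6}$$

Lemma 3.1 allows the usual inexact Newton argument [2] to be applied directly. Assumption A is not needed.

**Theorem 3.5.** *Suppose NPASA-CG, with unit stepsizes in phase two, generates an infinite sequence converging to a point $x^*$ that satisfies (3.1) and (3.2). If (3.6) holds with $\xi_k\to\xi^*<1$, then*

$$\limsup_{k\to\infty}\frac{e(x_{k+1})}{e(x_k)}\le\xi^*,\qquad\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\frac{2L\xi^*}{\sigma_H}.$$

*Thus convergence is linear for small $\xi^*$ and superlinear for $\xi^*=0$.*

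*Proof.* The proof of Corollary 3.3 applies unchanged, so the active set is eventually a fixed $\mathcal I$. Taylor's theorem and (3.6) give

$$e(x_{k+1})\le\xi_ke(x_k)+o(\|x_{k+1}-x_k\|).\tag{3.7}$$

In the limit, $\|P_{\mathcal I}g^*\|\le\xi^*\|P_{\mathcal I}g^*\|$. Hence $e(x_k)\to0$, and (3.3) holds at $x_k$ for large $k$. Consequently

$$\|x_{k+1}-x_k\|\le\frac{2}{\sigma_H}\big(e(x_k)+e(x_{k+1})\big).$$

Inserting this in (3.7) proves the first bound. The second follows from the first and (3.3). ∎

## 4. Conclusions

The inequality that keeps NPASA in its second-order phase is a local property of problem (1.1), independent of how the iterates are produced. It follows from complementary slackness, the second-order condition and the finiteness of the set of faces, with no constraint qualification. Identification of the constraints with positive multipliers is needed only for the rates, and there it follows from the same lemma.

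## Appendix

### Necessity of Assumption A

In both examples, $H$ is Lipschitz continuous near $x^*=0$, the feasible level sets are compact, the active constraints at $x^*$ are linearly independent, and (3.1) and (3.2) hold. All iterates are interior points. Thus $e(x_k)=E(x_k)$, and only the first step is a GP step.

**Example 1.** Let $f(x)=x^2/4-x^4$ on $\Omega=[-1,1]$, so that $\sigma_H=1/2$. Start at a small $x_1>0$. Take $\delta_2=0.9$, $\epsilon_R=1$ and, unless stated otherwise, $\epsilon_H=\delta_1=1/4$. For small $x>0$ and $\delta_1\le1/2$, a step from $x$ to $(r+O(x^2))x$ with $r\in\{1/2,3/4\}$ satisfies (2.3) and (2.4). Convergence is only linear in each of the following cases.

- If $\epsilon_H=\sigma_H$, the regularized direction is always used. The unit step is accepted, and $x_{k+1}/x_k\to3/4$.
- If $\delta_1=1/2$, the unit Newton step violates (2.3), because $\phi_k(1)-\phi_k(0)-\frac12\phi_k'(0)=3x_k^4+O(x_k^6)$. Backtracking to $s_k=1/2$ gives $x_{k+1}/x_k\to1/2$.
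- If the third requirement is dropped, $s_k=1/2$ may always be chosen, with the same result.

**Example 2.** Let $\epsilon_H=0$. Newton's method with a linesearch is known to be able to stall where the Hessian degenerates [11, 12]. We arrange for this to happen at a vertex minimizer.

Write $x=(t,y,w)$ and $\ell(x)=t+y+w$, and let

$$\Omega=\{x:\ t+\ell(x)\ge0,\ \ y+\ell(x)\ge0,\ \ w+\ell(x)\ge0\},$$

$$h(x)=\frac{t^3}{3}+\Big(t^2+\frac{t^4}{4}\Big)y+2tw^2+\frac{(t-t^5/2-t^7/8)\,y^2-t^3yw}{1-t^2}.$$

Let $C$ be the cyclic shift of coordinates. Choose a smooth function $\chi$ on the unit sphere that equals $1$ near $(1,0,0)$ and is supported in a small cap. Choose a smooth $\chi_0$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Set $f(0)=0$ and

$$f(x)=\ell(x)+\chi_0(\|x\|)\Big[\|x\|^3+\sum_{j=0}^2\chi\big(C^jx/\|x\|\big)\big(h(C^jx)-\|x\|^3\big)\Big],$$

where the second term is understood to vanish for $\|x\|\ge1/2$.

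The function $f$ is invariant under $C$. For $j\le3$, the derivatives of $f-\ell$ of order $j$ are $O(\|x\|^{3-j})$ for $x\neq0$. Hence $H$ is Lipschitz continuous and $g(0)=(1,1,1)$. All three multipliers at the vertex $0$ equal $1/4$, so (3.2) is vacuous.

At $x=(t,0,0)$ with small $t>0$,

$$g(x)=\begin{pmatrix}1+t^2\\1+t^2+t^4/4\\1\end{pmatrix},\qquad H(x)=\begin{pmatrix}2t&2t+t^3&0\\2t+t^3&\frac{2t-t^5-t^7/4}{1-t^2}&\frac{-t^3}{1-t^2}\\0&\frac{-t^3}{1-t^2}&4t\end{pmatrix}.$$

The leading principal minors are $2t$, $t^6+O(t^8)$ and $2t^7+O(t^9)$, so (2.2) selects the Newton direction. The vector $\Delta=(-t,\,t-t^3,\,0)$ satisfies $H(x)\Delta=-t^4g(x)$, so this direction is $t^{-4}\Delta$.

The longest feasible step ends at $x+2\Delta/(1+t^2)=t(-1,2,0)+O(t^3)$. There

$$f=t+(5^{3/2}-2)t^3+O(t^5)>t+t^3/3=f(x),$$

so that step is rejected. The shorter step $s=t^4$ satisfies (2.3) and (2.4), since

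$$g(x)^\top\Delta=-t^3+O(t^5),\quad f(x+\Delta)-f(x)=-t^3+O(t^5),\quad g(x+\Delta)^\top\Delta=O(t^5).$$

It leads to $(0,t-t^3,0)$, where the argument repeats by symmetry.

Starting from $x_1=(1+t,1,1)$, the GP step lands at $(t,0,0)$. The iterates can then cycle through the three axes with $\|x_{k+1}\|=\|x_k\|-\|x_k\|^3$. They converge to $0$ sublinearly, while $E(x_k)\to\sqrt3$. No constraint ever becomes active, so the identification statement [7, Lemma 4.1] can fail when $\epsilon_H=0$. Theorem 3.2 and Corollary 3.3 still apply, through Case 1 of Lemma 3.1.
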